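# A Short Convergence Proof for a Hybrid Algorithm for a Pair of Quasi-ϕ-Asymptotically Nonexpansive Mappings and Generalized Mixed Equilibrium Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Zhu and Chang for a generalized mixed equilibrium problem with monotone data and a pair of uniformly Lipschitz, uniformly quasi-ϕ-asymptotically nonexpansive mappings whose common solution set is nonempty and bounded. Every passage from weak to strong convergence comes from one lemma on minimizing sequences, used in the space and in its dual. The space need only be reflexive, with both it and its dual strictly convex and Kadec-Klee, and the averaging parameters need only be eventually bounded away from 1. We insert one projection into the algorithm to make it always well defined; this changes nothing when the original algorithm is defined.

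## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$, and $F(T)$ is the fixed point set of a mapping $T$. Given $\Theta:C\times C\to\mathbb R$, $A:C\to E^*$ and $\psi:C\to\mathbb R$, the generalized mixed equilibrium problem asks for a point $u\in C$ with

$$H(u,v):=\Theta(u,v)+\langle Au,v-u\rangle+\psi(v)-\psi(u)\ge0,\quad\forall v\in C.\tag{1.1}$$

We write $\Omega$ for its solution set. Familiar problems arise when some of the data vanish.

(I) The case $\psi=0$ is the generalized equilibrium problem, and the case $A=0$ is the mixed equilibrium problem.

(II) The case $\Theta=0$ is the mixed variational inequality.

(III) The case $A=0$, $\psi=0$ is the equilibrium problem studied by Blum and Oettli [1].

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, in which a fixed initial point is projected onto a decreasing sequence of convex sets.

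In 2009, Kimura and Takahashi [3] analyzed this method for relatively nonexpansive mappings in strictly convex reflexive spaces with the Kadec-Klee property and a Fréchet differentiable norm. They first identify the limit as the projection onto the intersection of the sets, using theorems on Mosco convergence [4, 5], and then substitute it into the inequalities that define the sets. In 2010, Liu, Chang and Zuo [6] treated problem (1.1) and a family of quasi-ϕ-asymptotically nonexpansive mappings in the same spaces. These two papers are the closest to ours in method and setting.

In 2011, Zhu and Chang [7, Theorem 3.1] proved strong convergence of a two-step hybrid algorithm for (1.1) and a pair of such mappings, in a uniformly smooth and strictly convex space with the Kadec-Klee property. Their proof rests on an inequality for uniformly convex spaces, the theory of the resolvent of (1.1) [8, 9], a lemma on the structure of fixed point sets, and repeated subsequence arguments.

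Our aim is a simpler proof of their theorem. We borrow from [3] the idea of finding the limit first, but need no theorem on Mosco convergence. One elementary lemma gives the projections, the convergence of the iterates, and the continuity of the duality mapping and its inverse. Closedness and convexity of the solution set, usually established beforehand, follow from the convergence in two lines. Apart from the textbook facts in Remark 2.1, everything is proved here, including the solvability of the auxiliary problem at each step.

## 2. Preliminaries

A Banach space has the *Kadec-Klee property* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ together imply $v_n\to v$. From now on we assume:

**(E)** $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec-Klee property.

**Remark 2.1.** Besides weak compactness in reflexive spaces, we use the following standard facts (see [10] for (i) and (ii), and [11] for (iv)).

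(i) If $E$ is uniformly smooth, then $E^*$ is uniformly convex, hence reflexive, strictly convex and Kadec-Klee. So every uniformly smooth, strictly convex space with the Kadec-Klee property satisfies (E).

(ii) Under (E), the normalized duality mapping $J$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. The square of a strictly convex norm is a strictly convex function.

(iii) Closed convex sets are weakly closed. A lower semicontinuous convex real function on such a set is weakly lower semicontinuous and has a continuous affine minorant.

(iv) (Minimax theorem.) For a real square matrix $M$, we have $\min_\lambda\max_\mu\mu^{\mathsf T}M\lambda=\max_\mu\min_\lambda\mu^{\mathsf T}M\lambda$, where $\lambda,\mu$ range over probability vectors.

As in Alber [12], put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and expansion gives

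$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle.\tag{2.1}$$

Taking $z=x$, we get

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.2}$$

so $J$ is monotone. Convexity of $\|\cdot\|^2$ on $E^*$ gives, for $t\in[0,1]$,

$$\phi\big(x,J^{-1}(tJy+(1-t)Jz)\big)\le t\phi(x,y)+(1-t)\phi(x,z).\tag{2.3}$$

The next lemma is the classical argument for minimizing sequences (compare [13] and [4, 5]).

**Lemma 2.2.** *Let $X$ be a reflexive, strictly convex Banach space with the Kadec-Klee property, let $f\in X^*$, and put $h(v)=\|v\|^2-2\langle v,f\rangle$. Let $D_1\supset D_2\supset\cdots$ be closed convex sets with $D=\bigcap_nD_n\neq\emptyset$. Then $h$ has exactly one minimizer on $D$, and every sequence $v_n\in D_n$ with $\limsup h(v_n)\le\inf_Dh$ converges strongly to it.*

*Proof.* Since $h(v)\ge\|v\|^2-2\|f\|\|v\|$, the infimum is finite and every such sequence is bounded. At least one exists, namely a minimizing sequence in $D$.

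Any subsequence of $\{v_n\}$ has a further subsequence $v_{n_i}\rightharpoonup d$. Each $D_n$ is weakly closed, so $d\in D$, and

$$\inf_Dh\le h(d)\le\liminf h(v_{n_i})\le\limsup h(v_{n_i})\le\inf_Dh.$$

Thus $d$ is a minimizer, unique by strict convexity of $h$. Also $h(v_{n_i})\to h(d)$, which forces $\|v_{n_i}\|\to\|d\|$ and hence $v_{n_i}\to d$. As $d$ does not depend on the subsequence, $v_n\to d$. □

Taking $X=E$ and $f=Jx$, we see that $\phi(\cdot,x)$ has a unique minimizer $u=\Pi_Dx$ on each nonempty closed convex set $D\subset E$. This is the *generalized projection* [12]. For $v\in D$, differentiating $t\mapsto\phi(u+t(v-u),x)$ at $0^+$ and then using (2.1) gives

$$\langle v-u,Ju-Jx\rangle\ge0,\qquad\phi(v,u)\le\phi(v,x).\tag{2.4}$$

**Lemma 2.3.** *For $p\in E$ and $\{b_n\}\subset E$, the following are equivalent:*

$$\text{(a) } b_n\to p;\qquad\text{(b) } Jb_n\to Jp;\qquad\text{(c) } \phi(p,b_n)\to0.$$

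*Proof.* Under (a) or (b), both $\{b_n\}$ and $\{Jb_n\}$ are bounded, so (2.2) gives $\phi(p,b_n)\to0$ and $\phi(b_n,p)\to0$. The first limit is (c). The second says that $\{b_n\}$ is a minimizing sequence for $\phi(\cdot,p)$ on $E$, so it implies (a) by Lemma 2.2.

Now assume (c), and take $X=D_n=E^*$ and $f=p$ in Lemma 2.2. Here $h(Jb)=\phi(p,b)-\|p\|^2$ for all $b\in E$. So $Jp$ is the minimizer and $\{Jb_n\}$ is a minimizing sequence, which gives (b). □

As in [7], we consider bifunctions $B:C\times C\to\mathbb R$ such that, for all $u,v,w\in C$,

$(A_1)$ $B(u,u)=0$;

$(A_2)$ $B(u,v)+B(v,u)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}B(u+t(w-u),v)\le B(u,v)$;

$(A_4)$ $B(u,\cdot)$ is convex and lower semicontinuous.

These conditions are preserved by sums and positive multiples. They hold for $\langle Au,v-u\rangle$ when $A$ is continuous and monotone, and for $\psi(v)-\psi(u)$ when $\psi$ is convex and lower semicontinuous. For such $A$ and $\psi$, the bifunction $H$ in (1.1) therefore satisfies them whenever $\Theta$ does.

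The remaining two lemmas are known [1, 8], and their proofs follow Minty [14] and Blum and Oettli [1].

**Lemma 2.4.** *Let $B$ satisfy $(A_1)$–$(A_4)$ and let $u\in C$. If $B(v,u)\le0$ for all $v\in C$, then $B(u,v)\ge0$ for all $v\in C$.*

*Proof.* For $v_t=u+t(v-u)$ with $0<t<1$,

$$0=B(v_t,v_t)\le tB(v_t,v)+(1-t)B(v_t,u)\le tB(v_t,v).$$

Divide by $t$ and apply $(A_3)$. □

**Lemma 2.5.** *Let $H$ satisfy $(A_1)$–$(A_4)$, and let $r>0$ and $y\in E$. There is exactly one $u\in C$ such that*

$$B(u,v):=rH(u,v)+\langle v-u,Ju-Jy\rangle\ge0,\quad\forall v\in C.$$

*Proof.* The mapping $u\mapsto Ju-Jy$ is monotone, and it is continuous by Lemma 2.3. So $B$ satisfies $(A_1)$–$(A_4)$. Put

$$g(v,u)=2rH(v,u)+\phi(u,y)-\phi(v,y),\qquad K_v=\{u\in C:g(v,u)\le0\}.$$

By (2.1), $g(v,u)=2B(v,u)+\phi(u,v)\ge2B(v,u)$. By Lemma 2.4, any point of $\bigcap_{v\in C}K_v$ is thus a solution.

Each $K_v$ is closed and convex. It is bounded, because $H(v,\cdot)$ has a continuous affine minorant and $\phi(\cdot,y)$ grows quadratically. Hence it is weakly compact, and it suffices to find a common point of finitely many sets $K_{v_1},\dots,K_{v_m}$.

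The matrix $M_{ij}=g(v_i,v_j)$ satisfies $M_{ij}+M_{ji}\le0$, so $\mu^{\mathsf T}M\mu\le0$ for every probability vector $\mu$. The minimax theorem then gives a probability vector $\lambda$ with $\sum_jM_{ij}\lambda_j\le0$ for all $i$. By convexity of $g(v_i,\cdot)$, the point $\sum_j\lambda_jv_j$ lies in every $K_{v_i}$.

If $u$ and $u'$ are solutions, then $0\le B(u,u')+B(u',u)\le-\langle u-u',Ju-Ju'\rangle$. So $\phi(u,u')=0$ by (2.2), and $u=u'$ by Lemma 2.3. □

**Definition 2.6.** Mappings $S,T:C\to C$ are *uniformly quasi-ϕ-asymptotically nonexpansive* with sequence $\{k_n\}\subset[1,\infty)$, $k_n\to1$, if $F(S)\cap F(T)\ne\emptyset$ and

$$\phi(q,S^nx)\le k_n\phi(q,x),\qquad\phi(q,T^nx)\le k_n\phi(q,x)$$

for all $q\in F(S)\cap F(T)$, $x\in C$ and $n\ge1$. A mapping $T:C\to C$ is *uniformly $L$-Lipschitz* if every $T^n$, $n\ge1$, is $L$-Lipschitz.

## 3. Main Results

We now prove the convergence theorem. Remark 3.2 checks that it contains [7, Theorem 3.1].

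**Theorem 3.1.** *Let $E$ satisfy* (E) *and let $C\subset E$ be nonempty, closed and convex. Let $A:C\to E^*$ be continuous and monotone, let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, let $\Theta$ satisfy $(A_1)$–$(A_4)$, and define $H$ by (1.1). Let $S,T:C\to C$ be uniformly $L$-Lipschitz and uniformly quasi-ϕ-asymptotically nonexpansive with sequence $\{k_n\}$. Assume that $G=F(S)\cap F(T)\cap\Omega$ is nonempty and bounded. Let $r_n\ge a>0$, and let $\alpha_n,\beta_n\in[0,1]$ satisfy*

$$\limsup_{n\to\infty}\alpha_n<1,\qquad\limsup_{n\to\infty}\beta_n<1.$$

*Starting from $x_1=x_0\in C$ and $C_0=Q_0=C$, define for $n\ge1$*

$$\begin{aligned}
&z_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JT^nx_n\big),\qquad w_n=\Pi_Cz_n,\\
&y_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JS^nw_n\big),\\
&u_n\in C\ \text{ with }\ H(u_n,v)+\tfrac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle\ge0,\quad\forall v\in C,\\
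&C_n=\{v\in C_{n-1}:\phi(v,z_n)\le\phi(v,x_n)+\xi_n,\ \ \phi(v,u_n)\le\phi(v,x_n)+\eta_n\},\\
&Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_0-Jx_n\rangle\ge0\},\\
&x_{n+1}=\Pi_{C_n\cap Q_n}x_0,
\end{aligned}\tag{3.1}$$

*where $\xi_n=\sup_{q\in G}(k_n-1)\phi(q,x_n)$ and $\eta_n=(1+k_n)(1-\beta_n)\xi_n$. Then the iteration is well defined, $G$ is closed and convex, and $x_n\to\Pi_Gx_0$ strongly.*

*Proof.* There are five steps.

**(I) The iteration is well defined, and $C_n$ is a closed convex set with $G\subset C_n\subset Q_n$.**

This is clear for $n=0$. Assume it for $n-1$. Then $x_n=\Pi_{C_{n-1}}x_0$, so (2.4) gives $C_n\subset C_{n-1}\subset Q_n$. Here $u_n$ exists by Lemma 2.5, and $C_n$ is closed and convex because its two new constraints are continuous and affine in $v$.

Let $q\in G$. By (2.3) and (2.4),

$$\phi(q,w_n)\le\phi(q,z_n)\le k_n\phi(q,x_n)\le\phi(q,x_n)+\xi_n.$$

Hence $\phi(q,S^nw_n)\le k_n^2\phi(q,x_n)$, and (2.3) gives

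$$\phi(q,y_n)\le\phi(q,x_n)+(1-\beta_n)(k_n^2-1)\phi(q,x_n)\le\phi(q,x_n)+\eta_n.$$

Since $H(u_n,q)\le-H(q,u_n)\le0$, the definition of $u_n$ yields $\langle q-u_n,Ju_n-Jy_n\rangle\ge0$. By (2.1),

$$\phi(q,u_n)+\phi(u_n,y_n)\le\phi(q,y_n)\le\phi(q,x_n)+\eta_n.\tag{3.2}$$

So $q\in C_n$, which completes the induction. In particular, $x_{n+1}=\Pi_{C_n}x_0$.

**(II) The sequence $\{x_n\}$ converges.**

Put $D=\bigcap_nC_n\supset G$. We have $x_{n+1}\in C_n$ and $\phi(x_{n+1},x_0)\le\inf_D\phi(\cdot,x_0)$. By Lemma 2.2,

$$x_n\to p:=\Pi_Dx_0.$$

As $G$ and $\{x_n\}$ are bounded, $\xi_n\to0$ and $\eta_n\to0$.

**(III) The sequences $\{z_n\}$, $\{w_n\}$, $\{u_n\}$ and $\{y_n\}$ also converge to $p$.**

We use Lemma 2.3 freely from here on. Since $p\in C_n$,

$$\phi(p,w_n)\le\phi(p,z_n)\le\phi(p,x_n)+\xi_n\to0,\qquad\phi(p,u_n)\le\phi(p,x_n)+\eta_n\to0.$$

Thus $z_n,w_n,u_n\to p$.

Fix $q\in G$. Both $\phi(q,x_n)$ and $\phi(q,u_n)$ tend to $\phi(q,p)$, so (3.2) gives $\phi(u_n,y_n)\to0$. In particular $\{y_n\}$ is bounded, and by (2.1),

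$$\phi(p,y_n)=\phi(p,u_n)+\phi(u_n,y_n)+2\langle p-u_n,Ju_n-Jy_n\rangle\to0.$$

Thus $y_n\to p$.

**(IV) The point $p$ belongs to $G$.**

For large $n$, (3.1) gives

$$JT^nx_n-Jx_n=\frac{Jz_n-Jx_n}{1-\alpha_n},\qquad JS^nw_n-Jx_n=\frac{Jy_n-Jx_n}{1-\beta_n}.$$

Both right-hand sides tend to $0$, so $T^nx_n\to p$ and $S^nw_n\to p$. Hence

$$\|T^np-p\|\le L\|p-x_n\|+\|T^nx_n-p\|\to0,$$

and continuity of $T$ gives $Tp=\lim T^{n+1}p=p$. The same argument with $S$ and $w_n$ gives $Sp=p$.

For $v\in C$, conditions $(A_4)$ and $(A_2)$ and the definition of $u_n$ give

$$H(v,p)\le\liminf_{n\to\infty}H(v,u_n)\le\lim_{n\to\infty}\frac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle=0.$$

By Lemma 2.4, $p\in\Omega$.

**(V) The set $G$ is closed and convex, and $p=\Pi_Gx_0$.**

Steps (I)–(IV) apply to every starting point in $C$. If $x_0$ is chosen in the closed convex hull of $G$, then $x_0\in D$, so $x_0=\Pi_Dx_0=p\in G$. Thus $G$ is closed and convex.

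For any $x_0\in C$, the point $p$ minimizes $\phi(\cdot,x_0)$ on $D\supset G$ and lies in $G$. Therefore $p=\Pi_Gx_0$. □

**Remark 3.2.** Theorem 3.1 compares with earlier work as follows.

(a) *Hypotheses.* The spaces of [7] satisfy (E) by Remark 2.1(i). The conditions $\liminf\alpha_n(1-\alpha_n)>0$ and $\liminf\beta_n(1-\beta_n)>0$ of [7] imply ours. Closedness of $S$ and $T$, assumed there, is automatic for Lipschitz mappings. Relaxed hypotheses of this kind are already known for other iterations [3, 6].

(b) *The algorithm.* In [7], the definition of $y_n$ has $S^nz_n$ in place of $S^nw_n$. This makes sense only if $z_n\in C$, and then $w_n=z_n$. So whenever the sequence of [7] exists, it is the sequence (3.1), and [7, Theorem 3.1] follows in full.

The extra projection, a device used in [15], is needed in general. In $\mathbb R^2$ with the $\ell^4$ norm, let $C$ be the segment from $x_0=(1,0)$ to $q=(0,1)$. Take $S=T\equiv q$, $H=0$ and $\alpha_n=\beta_n=1/2$. The hypotheses of [7] hold, but

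$$z_1=J^{-1}(1/2,1/2)=(2^{-1/2},2^{-1/2})\notin C.$$

(c) *The proof.* Lemma 2.2 replaces both the Mosco convergence theorems used in [3] and all the subsequence arguments of [7]. Solving (3.1) for $JT^nx_n$ and $JS^nw_n$ replaces the uniform convexity inequality [7, Lemma 2.7]. Step (V) replaces the prior study of the fixed point sets and of $\Omega$ [7, Lemmas 2.8 and 2.10(d)]. Step (I) shows that the sets $Q_n$ can be deleted without changing the iterates.

We close with two special cases.

**Theorem 3.3.** *Let $E$, $C$, $A$, $\psi$, $\Theta$ and $\{r_n\}$ be as in Theorem 3.1, and assume $\Omega\ne\emptyset$. Take $x_1=x_0\in C$ and $C_0=C$. For $n\ge1$, let $u_n$ be given by Lemma 2.5 with $r=r_n$ and $y=x_n$, and put*

$$C_n=\{v\in C_{n-1}:\phi(v,u_n)\le\phi(v,x_n)\},\qquad x_{n+1}=\Pi_{C_n}x_0.$$

*Then $x_n\to\Pi_\Omega x_0$.*

*Proof.* Take $S=T=I$, $k_n=1$ and $\alpha_n=\beta_n=0$ in the proof of Theorem 3.1. Boundedness of $G$ served only to make $\xi_n$ finite and tend to $0$, and here $\xi_n=0$. □

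**Theorem 3.4.** *Let $E$, $C$, $S$, $T$, $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Theorem 3.1, and assume that $G=F(S)\cap F(T)$ is nonempty and bounded. Then the iteration (3.1), with $u_n=\Pi_Cy_n$, satisfies $x_n\to\Pi_Gx_0$.*

*Proof.* Take $\Theta=0$, $A=0$, $\psi=0$ and $r_n=1$. Then $\Omega=C$, and $u_n=\Pi_Cy_n$ by (2.4) and the uniqueness in Lemma 2.5. □
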